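# Single-clock stochastic timed automata and holonomic constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost-sure model-checking of ω-regular properties is decidable for stochastic timed automata with one clock. We determine what it would take to make this result quantitative. Consider single-clock automata with uniform delays on bounded sets, exponential delays on half-lines, and rational weights and rates. We prove that their reachability probabilities generate exactly the same field as the holonomic constants, that is, the values of solutions of linear differential systems over $\mathbb Q(z)$ with rational initial conditions. With uniform delays only, one obtains exactly the field coming from Fuchsian systems. All translations are effective. Comparing a reachability probability with a threshold is therefore equivalent, under computable reductions, to deciding the sign of such a constant. Already for uniform delays, it is at least as hard as deciding equality of Kontsevich–Zagier periods. The same lower bounds hold for the almost-sure model-checking of one fixed one-counter property.

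## 1. Introduction

**Stochastic timed automata.** In a stochastic timed automaton, each delay and each edge is drawn at random among those that the clock constraints allow. Bertrand, Bouyer, Brihaye, Menet, Baier, Größer and Jurdziński [BBB+14] studied when a property holds with probability 1 in this model. They showed that a finite graph answers this question for single-clock automata with well-behaved distributions and for weak reactive automata. With one clock and a Büchi property the problem is NLOGSPACE-complete, as it is for finite Markov chains.

**From almost-sure satisfaction to exact probabilities.** The conclusion of [BBB+14] proposes to move on to quantitative model-checking, and notes that the single-clock case is only partly solved. The partial solution [BBBM08] assumes exponential delays and a reset on every bounded cycle. It gives closed forms from which thresholds can be decided. Beyond that class, single-clock probabilities can be approximated [BBBC18], but approximation does not tell whether a probability equals $1/2$.

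**Overview of the contributions.** We consider the distributions suggested for single-clock automata in [BBB+14, Section 7.1]: uniform when the delay is bounded and exponential otherwise. We call such automata *standard*, and *uniform* if all delays are bounded. We prove the following.

1. The reachability probabilities of standard automata generate the same field as the holonomic constants. Those of uniform automata generate the same field as the Fuchsian constants (Theorems 3.1 and 5.3).
2. The threshold problem for each class is equivalent to the sign problem for the corresponding constants (Theorem 6.1).
3. Given two periods in the sense of Kontsevich and Zagier, one can construct a uniform automaton that reaches its target with probability exactly $1/2$ if and only if the periods are equal (Corollary 6.3).
4. These lower bounds also hold for almost-sure model-checking, once the specification may use a counter (Corollary 6.4).

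To our knowledge, neither the sign of a holonomic constant nor equality of periods is known to be decidable. We do not prove undecidability, and our reductions are computable but not efficient.

**Belyi maps: the main tool.** Automata lead to differential systems in a direct way. The converse is harder, because the systems that arise are very special. Their poles are simple, rational and all on one side of the interval of integration. Their residues are built from probabilities and so have bounded norm. A general system has complex poles of any order and coefficients of any size.

We remove these differences by pushing the system forward along ramified coverings of the sphere. A Belyi map leaves only three singular points, and a further covering of large degree makes the residues small. For non-Fuchsian systems, the solutions must also be damped by an exponential factor. Done naively, this doubles the residues. A commutation argument shows that the loss can be avoided.

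**Related work.** The closest positive results are [BBBM08, BBBC18] and those for continuous-time Markov chains [ASSB00, CHKM11]. Undecidability results for quantitative reachability in stochastic timed games [BF09, ABK+16] use several clocks and at least one player. Flajolet, Pelletier and Soria [FPS11] realise many special constants, including polylogarithms, as success probabilities of programs with counters, stacks or registers. Example 2.2 is in their spirit. Kenison et al. [KKL+21] reduce problems on second-order holonomic sequences *to* zero tests for periods and related integrals.

Holonomic constants and their variants are studied in [FV00, Hoe07, HK18]. The link between periods and Fuchsian equations is classical [KZ01, FR14], and Lairez, Mezzarobba and Safey El Din [LMS19] use it to compute volumes. We include a direct proof of the exact, effective form that we need. Lemma 4.3 adapts the von Neumann–Ulam method for linear equations [FL50]. Lemma 5.2 is Belyi's construction [Bel79], with prescribed points kept away from the branch locus as in [Moc04].

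**Organisation.** Section 2 defines the automata and the constants. Section 3 goes from automata to differential systems, and Sections 4 and 5 go back. Section 6 draws the consequences for model-checking. The more technical proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The single-clock model

An automaton has one clock $x$ and finitely many locations and edges. Each location has an invariant. Each edge has a guard and a positive rational weight, and may reset $x$. Guards and invariants are intervals with bounds in $\mathbb N\cup\{\infty\}$.

For a state $s=(\ell,v)$, let $I(s)$ be the set of delays that respect the invariant of $\ell$ and after which some edge can be taken. We assume $I(s)\neq\emptyset$. A step draws a delay from a distribution $\mu_s$ on $I(s)$, and then draws an enabled edge with probability proportional to its weight.

**Definition 2.1.** The automaton is *standard* if, for every state $s=(\ell,v)$:

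- if $I(s)$ is bounded, then $\mu_s$ is uniform on $I(s)$, for the counting measure if $I(s)$ is finite and for the Lebesgue measure otherwise;
- if $I(s)$ is unbounded, then it is a half-line, and the delay is $\inf I(s)$ plus an exponential variable of rate $\lambda_\ell\in\mathbb Q_{>0}$.

It is *uniform* if only the first case occurs. A *reachability probability* is the probability of visiting a given location from a state $(\ell_0,0)$.

It is convenient to measure time backwards, by a variable $t$ that decreases as $x$ grows. Given a base point $t_0\ge0$, the two kinds of delay correspond to the operators
$$
(J_bf)(t)=\frac1{t+b}\int_{t_0}^t f(u)\,du,\qquad (E_\lambda f)(t)=\int_{t_0}^t\lambda e^{-\lambda(t-u)}f(u)\,du .
$$
We write $\mathbf 1$ for the constant function 1.

**Example 2.2.** Let $\ell_0\to\dots\to\ell_n$ be a chain without guards or resets. The invariant is $x\le2$ in $\ell_n$ and $x\le1$ elsewhere. From $\ell_n$, the automaton goes to the target if $x\ge1$ and to a sink otherwise. With $t=1-x$ and $t_0=0$, the probability of success from $\ell_n$ is $1/(1+t)$, and each earlier location applies $J_0$. For $n\ge1$ the reachability probability is $\sum_{k\ge0}(-1)^k/(k+1)^n$. This is $\log2$ for $n=1$ and $\frac34\zeta(3)$ for $n=3$.

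### 2.2. Holonomic and Fuchsian constants

A *system* is a square matrix $A$ over $\mathbb Q(z)$, standing for the equation $Y'=AY$. It is *tame* at $a\in\mathbb C$ if it has at most a simple pole there, and tame at $\infty$ if $A=O(1/z)$. It is *Fuchsian* if it is tame everywhere. A Möbius change of variable acts on the form $A\,dz$, so it carries along poles, tameness and residues.

If $A$ has no pole between the reals $a$ and $b$, the *transport matrix* $T_A(b,a)$ is the invertible matrix that sends $Y(a)$ to $Y(b)$ for all solutions $Y$.

**Definition 2.3.** A *holonomic constant* is a number $u^{\mathsf T}T_A(1,0)\,v$, where $u,v$ are rational vectors and $A$ is a system without poles in $[0,1]$. It is a *Fuchsian constant* if $A$ is Fuchsian.

Both sets are $\mathbb Q$-algebras: use block-diagonal matrices for sums and $A\otimes I+I\otimes B$ for products. Their fields of fractions are denoted $\mathbb H$ and $\mathbb F$, so $\mathbb F\subseteq\mathbb H\subseteq\mathbb R$.

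A constant is presented by a triple $(A,u,v)$, and an element of either field by a quotient of two constants. Such numbers can be approximated to any precision. **Every statement of membership in a field below is effective:** its proof computes an expression of the number in terms of the generators.

Write $\mathbb K_A$ for $\mathbb F$ if $A$ is Fuchsian, and for $\mathbb H$ otherwise.

**Lemma 2.4.** *The transport matrix of $A$ along a polygonal path that has vertices in $\mathbb Q(i)$ and avoids the poles has entries in $\mathbb K_A(i)$.*

*Proof.* Parametrise each side affinely by $[0,1]$, and write the resulting matrix as $B+iC$ with $B,C$ over $\mathbb Q(z)$. The real and imaginary parts of a solution satisfy the system $\left(\begin{smallmatrix}B&-C\\ C&B\end{smallmatrix}\right)$. This system has no pole in $[0,1]$, and it is Fuchsian if $A$ is. ∎

The next lemma, proved in Appendix A, allows a path to start or end at a tame pole.

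**Lemma 2.5.** *Let $A$ be tame at $0$, with no other pole in the closed unit disc. Let $Y$ be a real solution on $(0,1]$.*

*(a) If $Y$ is holomorphic at $0$ with computable rational Taylor coefficients, then $Y(1)$ has entries in $\mathbb K_A$.*

*(b) If $Y(1)$ has entries in $\mathbb K_A$ and a coordinate of $Y$ has a finite limit at $0^+$, then this limit is in $\mathbb K_A$.*

## 3. From automata to differential systems

**Theorem 3.1.** *Every reachability probability of a standard automaton is in $\mathbb H$. For a uniform automaton it is in $\mathbb F$.*

*Proof.* Suppose that a delay drawn in location $\ell$ at a clock value in $[c,c+1)$ takes the clock to the integer $c+1$ or beyond. For both kinds of distribution, the conditional law of the firing time is then its law from $(\ell,c+1)$. Observing the process at integer clock values thus gives a Markov chain.

This chain is finite, since clock values above the largest constant can be merged. It may be substochastic, since a run can stay in a unit interval forever. Its transition probabilities are rational from the states where $I(s)$ is finite, and from those at or above the largest constant.

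From any other state $(\ell,c)$, the process moves through $(c,c+1)$ until it visits the target, resets the clock, or reaches $c+1$. Fix one of these finitely many outcomes. Put $t=c+1-x$ and $t_0=0$, and let $h_\ell(t)$ be the probability of the outcome from $(\ell,x)$. The transition probability we need is $h_\ell(1)$.

*The equations.* Define an operator $L_\ell$ and a rate $a_\ell$ as follows.

- If no edge leaves $\ell$ during $(c,c+1)$, then $L_\ell=0$ and $a_\ell=0$.
- Otherwise, if the delay is uniform, then $L_\ell=J_b$ and $a_\ell=1/(t+b)$. Here $b\in\mathbb N$ is the length of the set of firing times beyond $c+1$.
- Otherwise $L_\ell=E_{\lambda_\ell}$ and $a_\ell=\lambda_\ell$.

Given that an edge is fired from $\ell$ inside $(c,c+1)$, let $r_\ell$ be the probability that it produces the outcome. Let $\Pi_{\ell\ell'}$ be the probability that it leads, without reset, to the non-target location $\ell'$. These numbers are rational. Let $k_\ell$ be 1 if the outcome is $(\ell,c+1)$, and 0 otherwise. Then $h$ is the least nonnegative solution of
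$$
h_\ell=k_\ell(\mathbf 1-L_\ell\mathbf 1)+L_\ell\Big(r_\ell+\sum_{\ell'}\Pi_{\ell\ell'}h_{\ell'}\Big).\tag{1}
$$
So $h$ is the sum of the series obtained by iterating (1). Each $h_\ell$ is either zero or positive on all of $(0,1]$, and a graph search tells which. Discard the zero coordinates.

*Behaviour at $t=0$.* On bounded holomorphic functions on a small disc around $0$, the operator $J_0$ has norm 1, and every other $L_\ell$ has norm at most $1/2$. Let $\widehat\Pi$ be obtained from $\Pi$ by halving the rows with $L_\ell\ne J_0$. Its spectral radius is less than 1. Otherwise some nonempty set of locations would carry a stochastic submatrix of $\widehat\Pi$. On that set we would have $L_\ell=J_0$ and $r_\ell=0$, hence $h_\ell=0$.

The series therefore converges uniformly on the disc, and $h$ is holomorphic at 0. Let $\Pi^0\le\widehat\Pi$ keep only the rows with $L_\ell=J_0$. By (1), the $k$-th Taylor coefficient of $h$, multiplied by the invertible matrix $I-\Pi^0/(k+1)$, is a rational affine function of the earlier coefficients. So the coefficients are rational and computable.

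*Conclusion.* Differentiating (1) gives
$$h_\ell'=a_\ell\Big(r_\ell+\sum_{\ell'}\Pi_{\ell\ell'}h_{\ell'}-h_\ell\Big).$$
Thus $(h,\mathbf 1)$ solves a system whose finite poles are simple and lie at nonpositive integers. The system is Fuchsian if the automaton is uniform. By Lemma 2.5(a) with $t=z/2$, followed by transport from $1/2$ to $1$, each $h_\ell(1)$ lies in the required field.

We know which transitions of the finite chain have probability zero. Its reachability probabilities are therefore computable rational functions of the other transition probabilities. ∎

## 4. From small differential systems to automata

### 4.1. Coins

**Definition 4.1.** A *coin* is a standard automaton with an initial state $(\ell_0,0)$ and two sinks, $\mathsf{win}$ and $\mathsf{lose}$, one of which is reached almost surely. Edges entering a sink reset the clock, and each sink has invariant $x\le1$ and a loop. The *bias* of the coin is $\mathbb P(\mathbf F\,\mathsf{win})-\mathbb P(\mathbf F\,\mathsf{lose})$.

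Let $\mathbb B$ be the field generated by the biases of coins, and $\mathbb B_u$ the field generated by those of uniform coins.

**Lemma 4.2.** *Every $\alpha\in\mathbb B$ is effectively a quotient of two biases, with positive denominator. If $\alpha\in\mathbb B_u$, both coins can be taken uniform.*

*Proof.* The number 1 is a bias, and exchanging the sinks negates a bias. Running one coin after another, with the sinks of the second exchanged if the first was lost, multiplies the biases. An initial resetting step gives rational convex combinations. So if $a$ is a rational polynomial in biases, then $a/N$ is a bias for every large integer $N$. Now write $\alpha=a/b=(ab/N)/(b^2/N)$. ∎

### 4.2. Solving contracting equations

Fix rationals $0<t_0<t_1$ and $\lambda>0$, and write $E=E_\lambda$ and $D=1-E$. An *expression* is a noncommutative polynomial over $\mathbb Q$ in the letters $J_0,J_1,E$. It defines an operator on $C[t_0,t_1]$.

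The *norm* of an expression is the sum of the absolute values of its coefficients. Two expressions with different norms may define the same operator. The norm of a matrix, of numbers or of expressions, is the largest sum of norms along a row. It is submultiplicative.

**Lemma 4.3.** *Let $S$ be a vector of expressions, and let $K$ be a matrix of expressions without constant terms such that $\|K\|<1$. Suppose that a vector $q$ of continuous functions satisfies $q=S\mathbf 1+Kq$. Then $(Lq_j)(t_1)\in\mathbb B$ for every letter $L$ and index $j$. If $E$ occurs in none of $S,K,L$, this number is in $\mathbb B_u$.*

*Proof.* Put $q_0=\mathbf 1$. Row $j\geq1$ of the equation reads $q_j=\sum c\cdot uq_k$, summed over finitely many triples $(c,u,k)$. Here $u$ is a word, which is nonempty unless $k=0$. After multiplying $S$ and $q$ by a small rational, we have $\sum|c|\le1$ in each row.

Let $\Delta$ be a common denominator of $t_0$ and $t_1$, and put $d=\Delta(t_1-t_0)$. The clock represents $t=t_1-x/\Delta$. The locations are the triples $(\sigma,u,k)$, where $\sigma=\pm1$ and $u$ is $L$ or a nonempty suffix of one of the words above. We also identify $(+1,\varepsilon,0)$ with $\mathsf{win}$ and $(-1,\varepsilon,0)$ with $\mathsf{lose}$, where $\varepsilon$ is the empty word.

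If $u$ starts with $J_b$, the invariant is $x\le\Delta(t_1+b)$, so the next value of $t$ is uniform on $[-b,t]$. If $u$ starts with $E$, there is no invariant and the rate is $\lambda/\Delta$.

The weights of the edges leaving $(\sigma,L'u,k)$, where $L'$ is a letter, implement the following rules.

- Under the guard $x\ge d$, go to either sink with probability $1/2$.
- Under the guard $x<d$, go to $(\sigma,u,k)$, unless $u=\varepsilon$ and $k\ge1$.
- In that remaining case, choose a triple $(c,u',k')$ of row $k$ with probability $|c|$ and go to $(\sigma\operatorname{sgn}c,u',k')$. Split the unused probability equally between the sinks.

Only edges entering a sink reset the clock. Each step reaches a sink with probability at least $\min(t_0/t_1,\,e^{-\lambda(t_1-t_0)})$. Hence we have a coin, and the one-step equations for the bias have a unique bounded solution. By construction, the function $\sigma\cdot(uq_k)(t)$ satisfies them. The initial location $(+1,L,j)$ therefore gives the bias $(Lq_j)(t_1)$. ∎

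### 4.3. Exponential damping

Multiplying a solution by $e^{-\lambda t}$ will replace $J_b$ by $J_bD$, which has norm 2. The next lemma shows that long products of these operators have much cheaper expressions.

**Lemma 4.4.** *There are an integer $m\ge1$ and a rational $\lambda>0$ with the following property. For all $b_1,\dots,b_m\in\{0,1\}$, there is an expression without constant term and of norm less than $\frac12(9/8)^m$ that defines the same operator as*
$$J_{b_1}D\,J_{b_2}D\cdots J_{b_m}D$$
*for all $0<t_0<t_1$.*

The idea is that a small fractional power $D^\alpha$ almost commutes with $J_b$. Many such powers can thus be merged, and the factor 2 is paid only once for all of them. A telescoping identity then replaces $D^\alpha$ by $D$ at a cost independent of $m$. The proof is in Appendix B.

**Proposition 4.5.** *There is a rational $\varepsilon_0>0$ with the following property. Consider a system*
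$$W'=\Big(C+\frac{R_0}{t}+\frac{R_1}{t+1}\Big)W$$
*with constant rational matrices. Suppose that $\|C\|\le\varepsilon_0$ and that the rectangular matrix $(R_0\;R_1)$ has norm at most $8/9$. Then the transport matrices between positive rationals have entries in $\mathbb B$, and in $\mathbb B_u$ if $C=0$.*

*Proof.* Since matrices can be inverted, it suffices to treat $W(t_1)$ when $t_0<t_1$ and $v=W(t_0)$ is rational. Every continuously differentiable $G$ with $G(t_0)=v$ satisfies
$$
\frac{G}{t+b}=\frac{(1-J_b)\mathbf 1}{t_0+b}\,v+J_bG'.\tag{2}
$$

Suppose first that $C=0$. By (2), $q=W'$ satisfies $q=S\mathbf 1+(R_0J_0+R_1J_1)q$ for some $S$ not involving $E$. As $W(t_1)=v+t_1(J_0q)(t_1)$, Lemma 4.3 concludes.

In general, take $m$ and $\lambda$ from Lemma 4.4. Put $G=e^{-\lambda(t-t_0)}W$ and $q=G'+\lambda G$. Then
$$
q=\Big(C+\sum_b\frac{R_b}{t+b}\Big)G,\qquad G=(D\mathbf 1)v+\lambda^{-1}Eq,\qquad G'=Dq-\lambda(D\mathbf 1)v .
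$$
Together with (2), this gives $q=S\mathbf 1+Kq$ for some $S$, where
$$K=\lambda^{-1}CE+R_0J_0D+R_1J_1D .$$
Hence $q=(1+K+\dots+K^{m-1})S\mathbf 1+K^mq$.

Rewrite the terms of $K^m$ that do not contain $C$ by Lemma 4.4. Their sum then has norm less than $(8/9)^m\cdot\frac12(9/8)^m=\frac12$. The other terms have total norm at most $(2+\varepsilon_0/\lambda)^m-2^m$, which is below $\frac12$ for small $\varepsilon_0$.

By Lemma 4.3, $(Eq)(t_1)$ has entries in $\mathbb B$. The same lemma applied to the function $\mathbf 1$ gives $e^{-\lambda(t_1-t_0)}=(D\mathbf 1)(t_1)\in\mathbb B$. So $G(t_1)$ and $W(t_1)$ have entries in $\mathbb B$. ∎

## 5. Every differential system can be made small

### 5.1. Two tools

Both lemmas are proved in Appendix C.

**Lemma 5.1.** *Let $A$ be a system and let $\varphi\in\mathbb Q[z]$ have degree $n\ge1$. Let $\Sigma$ consist of the critical values of $\varphi$ and the images of the finite poles of $A$. One can compute a system $\varphi_*A$ such that:*

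*(a) for each solution $Y$ of $A$, the vector $(Y,zY,\dots,z^{n-1}Y)$ solves $\varphi_*A$ in the variable $\varphi(z)$;*

*(b) the finite poles of $\varphi_*A$ lie in $\Sigma$;*

*(c) $\varphi_*A$ is tame at $c\in\mathbb C\cup\{\infty\}$ whenever $A$ is tame at all points of $\varphi^{-1}(c)$.*

In particular, if $a,b$ are rational and $\varphi([a,b])$ avoids $\Sigma$, the entries of $T_A(b,a)$ are rational linear combinations of those of $T_{\varphi_*A}(\varphi(b),\varphi(a))$.

**Lemma 5.2.** *There is a computable function $\rho:\mathbb N_{>0}\to\mathbb N_{>0}$ with the following property. Given a monic $f\in\mathbb Q[w]$ of degree $k\geq1$ with all roots in the closed unit disc, one can compute a nonconstant $\beta\in\mathbb Q[w]$ such that:*

- *$\beta$ maps the roots of $f$ and of $\beta'$ into $\{0,1\}$;*
- *$|\beta(w)|\ge2$ for all real $w\ge\rho(k)$.*

### 5.2. The reduction

**Theorem 5.3.** *We have $\mathbb B=\mathbb H$ and $\mathbb B_u=\mathbb F$. Given $\alpha\in\mathbb H$, one can compute two coins whose winning probabilities $p$ and $p'$ satisfy*
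$$\alpha=\frac{2p-1}{2p'-1},\qquad p'>\frac12 .$$
*If $\alpha$ is given as an element of $\mathbb F$, both coins are uniform.*

*Proof.* By Theorem 3.1 and Lemma 4.2, it suffices to show that $T_A(1,0)$ has entries in $\mathbb B$, and in $\mathbb B_u$ if $A$ is Fuchsian. We repeatedly replace the system and its interval by new ones from whose transport matrix the old one can be recovered. Every replacement keeps the endpoints rational and preserves the Fuchsian property.

*Step 1: three singular points.* Let $A$ have $k-1$ distinct finite poles, all at distance at least $2\eta$ from $[0,1]$, with $\eta>0$ rational. Cut $[0,1]$ into equal pieces of length $\delta\le\eta/(2\rho(k))$. Transport matrices compose, so we may treat a single piece $[a,a+\delta]$.

The variable $w=\eta/(a+2\delta-z)$ sends this piece into $[\rho(k),\infty)$. It sends the poles and $z=\infty$ to $k$ points of the closed unit disc, which are the roots of a monic rational polynomial. Push the system forward by the map $\beta$ of Lemma 5.2, and put $u=2\beta-1$. The finite poles now lie in $\{-1,1\}$, and $|u|\ge3$ on the interval.

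*Step 2: two of them become tame.* Push forward by $y=u^2$. The finite poles lie in $\{0,1\}$, the system is tame at 0, and $y\ge9$ on the interval.

Put $v=1-2/y$. The finite poles lie in $\{-1,1\}$, the system is tame at $\infty$, and the interval lies in $(0,1)$.

Push forward by $r=v^2$. The finite poles lie in $\{0,1\}$, and the system is tame at $0$ and $\infty$. To find the residue at 0, write the system in $v$ as $A_e(r)+vA_o(r)$, with $A_e$ and $A_o$ regular at 0. Then
$$
\frac{dY}{dr}=\frac{A_o}{2}Y+\frac{A_e}{2r}(vY),\qquad
\frac{d(vY)}{dr}=\frac{A_e}2Y+\Big(\frac1{2r}+\frac{A_o}2\Big)(vY).
$$
The residue is $B=\frac12\left(\begin{smallmatrix}0&A_e(0)\\0&I\end{smallmatrix}\right)$. It satisfies $B^2=B/2$, so it is diagonalisable over $\mathbb Q$ with eigenvalues $0$ and $1/2$.

*Step 3: one residue has norm $1/4$.* Put $s=1/(1-r)$. This sends $r=0,\infty,1$ to $s=1,0,\infty$, and the interval to some $[s_0,s_1]\subset(1,\infty)$.

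Multiply the solutions by $(s-1)^{-1/4}$. This divides the transport matrix by $((s_1-1)/(s_0-1))^{1/4}$. That number is in $\mathbb B_u$, by Proposition 4.5 for the scalar system $1/(4t)$. After diagonalising $B$, we obtain
$$
Z'=\Big(\frac1s\sum_{j=0}^dP_js^j+\frac{B_1}{s-1}\Big)Z ,
$$
where $B_1$ is diagonal with entries $\pm1/4$. In the Fuchsian case $d=0$. Put $\kappa=\sum_j\|P_j\|$.

*Step 4: everything is small.* Let $N=8n+1\ge d$ and $\tau=s^N$. Put $W_k=s^kZ$ for $-3n\le k\le5n$. We use the identity
$$\frac{s^{k+1}}{s-1}=\frac{s^{k+1}+\dots+s^{k+N}}{\tau-1}$$
and the fact that $s^lZ=\tau W_{l-N}$ for $5n<l\le5n+N$. With $l$ ranging over $[-3n,5n]$, they give
$$
\begin{aligned}
N\frac{dW_k}{d\tau}={}&\sum_{j:\,k+j>5n}P_jW_{k+j-N}+\frac{B_1}{\tau-1}\sum_lW_l\\
&+\frac1\tau\Big(kW_k+\sum_{j:\,k+j\le5n}P_jW_{k+j}-B_1\sum_{l>k}W_l\Big).
\end{aligned}
$$
In the variable $t=\tau-1>0$, this system has the shape required in Proposition 4.5. Its constant part has norm at most $\kappa/N$, and vanishes if $d=0$. Each row of $(R_0\;R_1)$ in block $k$ has norm at most
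$$
\frac14+\frac{|k|+(5n-k)/4+\kappa}{N}\le\frac78+\frac\kappa N ,
$$
because the convex function $|k|+(5n-k)/4$ equals $5n$ at both $k=-3n$ and $k=5n$.

Choose $n$ with $\kappa/N\le\min(\varepsilon_0,1/72)$. Proposition 4.5 then applies. Since $Z=W_0$, and rational initial values of $Z$ give rational initial values of $W$, the proof is complete. ∎

## 6. Consequences for model-checking

For ${\bowtie}\in\{=,\ge,>\}$, the *threshold problem* asks whether $p\bowtie r$, given a reachability probability $p$ and a rational $r$.

**Theorem 6.1.** *The threshold problem for standard single-clock automata is equivalent, under computable many-one reductions, to deciding $\alpha\bowtie0$ for a holonomic constant $\alpha$. The same holds for uniform single-clock automata and Fuchsian constants. Both statements remain true with $r$ fixed to $1/2$.*

*Proof.* By Theorem 3.1, $p-r=a/b$ for constants $a,b$ that can be computed, and $p\bowtie r$ if and only if $ab\bowtie0$. Conversely, in Theorem 5.3 we have $\alpha\bowtie0$ if and only if $p\bowtie1/2$. ∎

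A real *period* [KZ01] is an absolutely convergent integral of a rational function over a semialgebraic subset of some $\mathbb R^n$, both defined over $\mathbb Q$. It is presented by the function and the set.

**Proposition 6.2.** *Every real period is in $\mathbb F$.*

The proof, in Appendix D, smooths the inequalities that define the domain and obtains the period as a limit of a solution of a Fuchsian system. Applying Theorem 5.3 to a difference of periods gives the following.

**Corollary 6.3.** *Given real periods $\alpha$ and $\alpha'$, one can compute a uniform single-clock automaton with a reachability probability $p$ such that $p-\frac12$ has the sign of $\alpha-\alpha'$. In particular, $p=\frac12$ if and only if $\alpha=\alpha'$.*

There is a similar limit on the specifications allowed in the almost-sure problem. Let $P_{\mathrm{count}}$ be the untimed property "some prefix contains more occurrences of $\mathsf{lose}$ than of $\mathsf{win}$". It is recognised by a deterministic one-counter automaton.

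**Corollary 6.4.** *Deciding $\alpha\le0$ for $\alpha\in\mathbb H$ reduces to the almost-sure model-checking of standard single-clock automata against $P_{\mathrm{count}}$. For $\alpha\in\mathbb F$, and in particular for periods, uniform automata suffice.*

*Proof.* Take the first coin of Theorem 5.3 and redirect the loops of its sinks to the initial location. Successive outcomes are independent. The number of losses minus the number of wins is a simple random walk, and it reaches 1 almost surely if and only if $p\le1/2$. ∎

**Remark 6.5.** In the coins we construct, a sink is reached from every state within a bounded number of steps, with probability bounded away from zero. Giving exponential delays to the two sinks therefore makes them weak reactive in the sense of [BBB+14, Section 7.2]. So the lower bounds for standard automata hold in the intersection of the two decidable classes of that paper.

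## 7. Conclusion

For almost-sure ω-regular questions, standard single-clock automata behave like finite Markov chains. For exact probabilities, they are as hard as arbitrary linear differential systems over $\mathbb Q(z)$. Their threshold problem is decidable if and only if the sign of a holonomic constant is, and an algorithm for uniform delays alone would decide equality of periods.

Two questions remain. We have identified the fields generated by the probabilities, but not which of their elements in $[0,1]$ are themselves probabilities. Also, Belyi maps can have very large degree, and we do not know whether polynomial-time reductions exist.

## Appendix A. Details for Section 2

*Proof of Lemma 2.5.* Write $\mathbb K=\mathbb K_A$. Let $A_0$ be the residue at 0, and let $Y_v$ be the solution with $Y_v(1)=v$. Let $M$ be the transport matrix along the loop $1\to i\to-1\to-i\to1$.

We use two classical facts about simple poles [CL55, Chapter 4].

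- Each coordinate of a solution is a finite sum of terms $z^\mu(\log z)^jh(z)$, with $h$ holomorphic near the closed unit disc.
- The eigenvalues of $M$ are the numbers $e^{2\pi i\mu}$, where $\mu$ ranges over the eigenvalues of $A_0$, with multiplicities.

For $k\in\mathbb Z$ and $j\in\mathbb N$, define a matrix $N_{k,j}$ by
$$N_{k,j}\,v=\oint z^{-k}(\log z)^jY_v\,\frac{dz}z,$$
continuing the integrand along the loop from $\log1=0$. The functions $U_l=z^{-k}(\log z)^lY_v$ for $l\le j$, together with $V=\int_1^zU_j\,dz/z$, satisfy
$$U_l'=(A-k/z)U_l+lU_{l-1}/z,\qquad V'=U_j/z .$$
This system is Fuchsian if $A$ is. By Lemma 2.4, $M$ and all $N_{k,j}$ have entries in $\mathbb K(i)$. The case $A=0$ shows that $\pi\in\mathbb F$.

(a) Let $c_k$ be the $k$-th Taylor coefficient of $Y$, with $c_k=0$ for $k<0$. The vector $v=Y(1)$ satisfies $Mv=v$, and $N_{k,0}v=2\pi i\,c_k$ for each integer eigenvalue $k$ of $A_0$.

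These equations determine $v$. Indeed, a nonzero solution of the homogeneous equations would give a single-valued, hence meromorphic, solution of $A$. Its order $k$ at 0 would be an eigenvalue of $A_0$, although its $k$-th Laurent coefficient vanishes. So the linear system has full column rank. We find a nonzero maximal minor by numerical approximation and apply Cramer's rule.

(b) Let $y_v$ denote the chosen coordinate of $Y_v$. Put $v=Y(1)$, and let $c$ be the limit of $y_v$.

Every monomial $z^\mu(\log z)^j$ in the expansion of $y_v-c$ has $\operatorname{Re}\mu>0$. To see this, take the least real part $\sigma$ that occurs, and the greatest $j$ that occurs with it. The dominant part is $z^\sigma(\log z)^j$ times a nonzero finite combination of functions $e^{i\omega\log z}$ with $\omega$ real. This does not tend to 0 if $\sigma\le0$. It follows that $y_{M^lv}$ tends to $c$ for every $l$.

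Let $m$ be the number of integer eigenvalues of $A_0$, with multiplicities. The characteristic polynomial of $M$ is $(X-1)^mQ(X)$, where $Q$ has coefficients in $\mathbb K(i)$ and $Q(1)\ne0$. Put $w=Q(M)v/Q(1)$. Then $y_w$ tends to $c$ and $(M-I)^mw=0$. If $m=0$, this gives $c=0$. Otherwise $y_w=\sum_{j<m}h_j(z)(\log z)^j$, with each $h_j$ holomorphic and $h_0(0)=c$.

For all $l\in\mathbb N$,
$$\sum_{j<m}h_j(z)(\log z+2\pi il)^j=y_{M^lw}(z)=\sum_{r<m}\binom lr\,y_{(M-I)^rw}(z).$$
The two outer expressions are polynomials in $l$, so they also agree at $l=-\log z/(2\pi i)$, where the left one equals $h_0(z)$. Cauchy's formula $2\pi i\,c=\oint h_0\,dz/z$ now expresses $c$ through $\pi$, $M$, $w$ and the matrices $N_{0,j}$. Thus $c\in\mathbb K(i)\cap\mathbb R=\mathbb K$. ∎

## Appendix B. Details for Section 4

*Proof of Lemma 4.4.*

*Step 1: a commutation relation.* Let $Vf=\int_{t_0}^tf$. This operator commutes with $E$, and $\lambda VD=E$. The convolution kernel of $E^n$ is $\lambda^ny^{n-1}e^{-\lambda y}/(n-1)!$, so $tE^n-E^nt=(n/\lambda)E^{n+1}$. For $n\ge1$ we get
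$$
\begin{aligned}
(t+b)E^nJ_{b'}&=E^nV+\Big((b-b')E^n+\frac n\lambda E^{n+1}\Big)J_{b'}\\
&=VE^n+V\big(\lambda(b-b')E^{n-1}+nE^n\big)DJ_{b'} .
\end{aligned}
$$
Define the expression $r_{n,b,b'}=E^nJ_{b'}-J_bE^n-nJ_bE^nDJ_{b'}$. Dividing by $t+b$ shows that, as operators,
$$r_{n,b,b'}=\lambda(b-b')\,J_bE^{n-1}DJ_{b'} .\tag{3}$$

*Step 2: a Banach algebra.* Take the algebra of real series in the noncommuting letters $J_0,J_1,E$ with absolutely summable coefficients. Let $\mathfrak A$ be its quotient by the closed two-sided ideal generated by all $r_{n,b,b'}$, with the quotient norm. We compute in $\mathfrak A$ until Step 5.

For a power series $g$ in $E$, put $\partial g=E(1-E)g'(E)$. Call $g$ *admissible* if $g$ and $\partial g$ both have summable coefficients. Admissible series form an algebra, on which $\partial$ obeys the Leibniz rule. If $g$ is admissible, and either $g(0)=0$ or $b=b'$, then
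$$gJ_{b'}-J_bg=J_b(\partial g)J_{b'} .\tag{4}$$
For polynomials, (4) is a combination of the defining relations. In general, the truncations of $g=\sum a_nE^n$ satisfy $\partial(g_{\le n})=(\partial g)_{\le n}-na_nE^{n+1}$. Since $\liminf n|a_n|=0$, we can pass to the limit along a subsequence.

*Step 3: fractional powers.* For $0<\beta\le1$, the binomial series $D^\beta$ has norm at most 2, since its nonconstant coefficients are nonpositive and sum to $-1$. Also $\partial D^\beta=-\beta ED^\beta$. So (4) gives $J_bD^\beta(1-\beta EJ_b)=D^\beta J_b$. For $\beta<1$ this means
$$J_bD^\beta=D^\beta U,\qquad U=J_b(1-\beta EJ_b)^{-1},\qquad\|U\|\le\frac1{1-\beta}.$$
Put $\alpha=1/400$. In a product of 20 factors of the form $J_bD^\alpha$, move all powers of $D$ to the left. The exponents never exceed $1/20$. The product therefore has norm at most $2(20/19)^{20}=\gamma^{20}$, where $\gamma<1.1$.

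For $1\le i\le j\le m$, put $X_{ij}=J_{b_i}D^\alpha J_{b_{i+1}}\cdots D^\alpha J_{b_j}$. Grouping the factors in blocks of 20 gives $\|X_{ij}\|\le2^{20}\gamma^m$.

*Step 4: from $D^\alpha$ back to $D$.* Write $(1-E)^{\alpha-1}=1+\sum_{n\ge1}c_nE^n$ as a formal series, so that $c_n=O(n^{-\alpha})$. The series $g=-\sum_{n\ge1}c_nE^n/n$ has summable coefficients and satisfies $\partial g=D-D^\alpha$. Put $g_i=g^i/i!$. We claim that
$$
J_{b_1}DJ_{b_2}\cdots DJ_{b_m}=\sum_{1\le i\le j\le m}(-1)^{m-j}\,g_{i-1}\,X_{ij}\,g_{m-j}.\tag{5}
$$
This is clear for $m=1$. For the induction step, multiply on the left by $J_{b_0}D$. As $\partial g_i=(D-D^\alpha)g_{i-1}$, equation (4) gives
$$J_{b_0}Dg_{i-1}J_{b_i}=J_{b_0}D^\alpha g_{i-1}J_{b_i}+g_iJ_{b_i}-J_{b_0}g_i .$$
For fixed $j$, the contribution of the last term at index $i$ cancels that of the first term at index $i+1$. Hence
$$\sum_{i=1}^jJ_{b_0}Dg_{i-1}X_{ij}=\sum_{i=0}^jg_iX_{ij}-J_{b_0}g_j .$$
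Multiply on the right by $(-1)^{m-j}g_{m-j}$ and sum over $1\le j\le m$. By the binomial theorem, the last terms add up to $(-1)^mX_{00}\,g_m$. This proves (5) for the indices $0,\dots,m$.

By (5), the norm of $X=J_{b_1}D\cdots J_{b_m}D$ in $\mathfrak A$ is at most $2^{21}e^{2\|g\|}\gamma^m$. Fix $m$ so large that this is less than $\frac12(9/8)^m$.

*Step 5: back to finite expressions.* Finite rational combinations of the elements $u\,r_{n,b,b'}\,u'$, with $u,u'$ words, are dense in the closed ideal. So for one such combination $Y$, the expression $X-Y$ has norm less than $\frac12(9/8)^m$.

By (3), $Y$ defines the same operator as $\lambda\widetilde Y$, for an expression $\widetilde Y$ that does not depend on $\lambda$, $t_0$ or $t_1$. Thus $X-Y+\lambda\widetilde Y$ defines the same operator as $X$. It has no constant term, and its norm is less than $\frac12(9/8)^m$ for small $\lambda$. There are only $2^m$ sequences $(b_i)$, so one rational $\lambda$ serves for all of them. ∎

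## Appendix C. Details for Section 5

*Proof of Lemma 5.1.* Every rational function can be written uniquely as $F(z)=\sum_{j<n}F_j(\varphi(z))z^j$. Its *coordinates* $F_j$ are rational functions, and they are computable and defined over $\mathbb Q$ if $F$ is. We have
$$\frac{d(z^kY)}{d\varphi}=M_kY,\qquad M_k=\frac{kz^{k-1}+z^kA}{\varphi'} .$$
Let the $(k,j)$ block of $\varphi_*A$ be the $j$-th coordinate of $M_k$. This gives (a).

Let $c\in\mathbb C$. If $F$ has no pole in $\varphi^{-1}(c)$, then its coordinates have no pole at $c$. Indeed, multiplying $F$ by $\prod_a(\varphi-\varphi(a))$, over its poles $a$ with multiplicities, gives a polynomial, and polynomials have polynomial coordinates.

For $c\notin\Sigma$ this applies to $M_k$, which gives (b). The function $(\varphi-c)/\varphi'$ vanishes on $\varphi^{-1}(c)$. So if $A$ is tame there, the same fact applies to $(\varphi-c)M_k$. This gives (c) for finite $c$.

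If $F=O(z^{n-1})$ at infinity, then its coordinates are bounded at infinity, because the degrees of the terms $F_j(\varphi)z^j$ are distinct modulo $n$. If $A$ is tame at $\infty$, this applies to $\varphi M_k=O(z^k)$. This gives (c) at $\infty$. ∎

*Proof of Lemma 5.2.* Put $f_k=f$. For $j=k,\dots,2$, let $f_{j-1}(w)=\prod_\gamma(w-f_j(\gamma))$, where $\gamma$ ranges over the roots of $f_j'$ with multiplicities. Each $f_j$ is monic, rational and of degree $j$. The critical values of $g=f_1\circ\dots\circ f_k$, and the images under $g$ of the roots of $f$, all belong to the set of rationals
$$\{(f_1\circ\dots\circ f_j)(0):0\le j<k\}.$$

If the roots of $f_j$ have modulus at most $r$, then those of $f_{j-1}$ have modulus at most $(2r)^j$, by the Gauss–Lucas theorem. So the rationals above and the coefficients of $g$ are bounded by an integer $H$ computable from $k$. As $g$ is monic of degree $k!$, there is a computable $\rho(k)$ with $g\ge3H$ on $[\rho(k),\infty)$.

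Start with $\beta=(g+H)/(2H)$. It has the following two properties.

- Its critical values and the images of the roots of $f$ form a finite set $\Sigma\subset\mathbb Q\cap[0,1]$.
- It satisfies $|\beta|\ge2$ on $[\rho(k),\infty)$.

While $\Sigma$ contains a point $a/(a+b)$ with integers $a,b\ge1$, replace $\beta$ by $\psi\circ\beta$, where
$$\psi(w)=\frac{(a+b)^{a+b}}{a^ab^b}\,w^a(1-w)^b .$$
This polynomial maps $[0,1]$ into itself. It maps $0$, $1$, $a/(a+b)$ and all its critical points into $\{0,1\}$. It also satisfies $|\psi(w)|\ge2$ for real $w$ with $|w|\ge2$. So both properties are preserved, and $\Sigma\cap(0,1)$ loses at least one element. The process ends with $\Sigma\subseteq\{0,1\}$. ∎

## Appendix D. Details for Section 6

We use two published results.

**Finiteness of de Rham cohomology** [Gro66, Mon72]. Let $k$ be a field of characteristic 0 and let $V\in k[x_1,\dots,x_n]$ be nonzero. The quotient of $k[x,1/V]$ by the sum of the images of the derivations $\partial/\partial x_i$ has finite dimension over $k$.

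**Regularity of G-functions** (Chudnovsky and Katz; see [And89, DGS94]). Suppose that $g\in\mathbb Q[[z]]$ has a positive radius of convergence and satisfies a nonzero linear differential equation over $\mathbb Q(z)$. Suppose also that the common denominator of its first $k$ coefficients grows at most exponentially in $k$. Then its equation of minimal order has only regular singular points, including at infinity.

*Proof of Proposition 6.2.*

*Step 1: the period as a limit.* Passing to the regions between the graph of the integrand and zero, we write the period as $\alpha=\int_{\mathbb R^n}\chi$. Here $\chi$ is a difference of indicator functions of semialgebraic sets of finite volume.

Every function of finitely many signs $\pm1$ is a linear combination of products of these signs. So almost everywhere $\chi=\sum_jc_j\operatorname{sgn}p_j$, with $c_j\in\mathbb Q$ and nonzero $p_j\in\mathbb Z[x]$. Let $d\ge1$ bound the degrees of the $p_j$, put $K=2d(n+1)$, and define
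$$
g(z)=z^n\sum_jc_j\int_{[-1,1]^n}\arctan\big(z^Kp_j(zx)\big)\,dx .
$$
This function is analytic near the real axis. We claim that $g(z)\to\pi\alpha/2$ as $z\to+\infty$.

After a linear change of variables, $p_j$ is a nonzero constant times a monic polynomial in $x_1$. If $\xi_l$ are the roots of the latter, then
$$|p_j|^{-1/(2d)}\le C\Big(1+\sum_l|x_1-\operatorname{Re}\xi_l|^{-1/2}\Big).$$
Hence $\int_{[-z,z]^n}|p_j|^{-1/(2d)}=O(z^n)$. Since $|\arctan y-\frac\pi2\operatorname{sgn}y|\le2|y|^{-1/(2d)}$, we obtain
$$g(z)=\frac\pi2\int_{[-z,z]^n}\chi+O(1/z),$$
which proves the claim.

*Step 2: an equation for $g$.* The Taylor coefficients of $g$ are computable rationals. Up to a fixed factor, those of index at most $k$ have denominators dividing $\operatorname{lcm}(1,\dots,k+1)^{n+1}$, which is $e^{O(k)}$.

The function $(g/z^n)'$ has the form $\int_{[-1,1]^n}U/V\,dx$, with $U,V\in\mathbb Q[z,x]$ and $V(0,x)=1$. We show by induction on $n$ that every such integral satisfies, near $z=0$, a computable nonzero linear differential equation. The case $n=0$ is clear.

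For $n\geq1$, finiteness of de Rham cohomology over $\mathbb Q(z)$ gives an identity
$$\mathcal L(U/V)=\sum_i\partial F_i/\partial x_i .$$
Here $\mathcal L$ is a nonzero differential operator in $z$ over $\mathbb Q[z]$, and $F_i\in\mathbb Q[z,x,1/V]$. We find such an identity by enumeration. Applying $\mathcal L$ to the integral leaves only boundary terms. They add up to an integral of the same form in dimension $n-1$, which completes the induction.

By the regularity theorem, $g$ is annihilated by an operator over $\mathbb Q(z)$ with only regular singular points. We find one by enumerating such operators $\mathcal L$, with denominators cleared, and testing whether $\mathcal Lg=0$. This test is effective. From the known equation for $g$, linear algebra gives an equation for $\mathcal Lg$. It then suffices to inspect the coefficients of $\mathcal Lg$ up to the largest integer root of that equation's indicial polynomial at 0.

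*Step 3: a Fuchsian system.* Write the equation as $g^{(r)}=\sum_{j<r}a_jg^{(j)}$ with $r\ge1$. Let $q\in\mathbb Q[z]$ be squarefree, of degree $e$, and zero at 0 and at all finite singular points. By Fuchs's criterion, $a_jq^{r-j}$ is a polynomial and $a_j=O(z^{j-r})$ at infinity.

For $0\le k<r$, choose a squarefree $f_k\in\mathbb Q[z]$ of degree $k(e-1)$ that is coprime to $q$, with $f_0=1$. The functions $Y_k=q^kg^{(k)}/f_k$ satisfy
$$
Y_k'=\Big(\frac{kq'}q-\frac{f_k'}{f_k}\Big)Y_k+
\begin{cases}\dfrac{f_{k+1}}{qf_k}\,Y_{k+1}&\text{if }k<r-1,\\[2ex]
\displaystyle\sum_{j<r}\frac{a_jq^{r-j}f_j}{qf_{r-1}}\,Y_j&\text{if }k=r-1.\end{cases}
$$
All coefficients have squarefree denominators and are $O(1/z)$. So this system is Fuchsian, and $Y_0=g$.

*Step 4: from $0$ to $\infty$.* The vector $Y$ is holomorphic at 0 with computable rational Taylor coefficients. By Lemma 2.5(a), $Y(z_1)$ has entries in $\mathbb F$ for a small rational $z_1>0$.

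Let $z_2>z_1$ be a rational exceeding the modulus of every finite pole. The vector $Y$ is meromorphic near the real axis. So $Y(z_2)$ is obtained by transport along $z_1\to z_1+i\epsilon\to z_2+i\epsilon\to z_2$, for any rational $\epsilon>0$ smaller than the distance from the axis to every nonreal pole. By Lemma 2.4, $Y(z_2)$ has entries in $\mathbb F$.

Finally, Lemma 2.5(b) in the variable $z_2/z$ gives $\pi\alpha/2\in\mathbb F$. As $\pi\in\mathbb F$ by Appendix A, we conclude that $\alpha\in\mathbb F$. ∎
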